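# The Cost of Dropping the Laplacian Constraint in Sparse Graph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph Laplacian can be estimated by penalized Gaussian likelihood under the sole constraint that the off-diagonal entries of the precision matrix be non-positive (total positivity). This works well in simulations even when the true precision matrix is a singular Laplacian, although the fitted model is then misspecified. We determine what is learned in this case. The unpenalized large-sample limit never has the true weights, but its total squared error in partial correlations is at most an absolute constant per connected component, for every weighted graph. On connected graphs with $p$ nodes, bounded degrees and weights bounded below, the error vanishes entrywise once the algebraic connectivity is much larger than $p^{-2/3}$, and thresholding then recovers the graph exactly. The exponent $2/3$ is sharp. Finite-sample versions cover the constrained lasso and adaptive lasso, and give exact recovery of expanders from $O(\ln^3p)$ samples.

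## I. Introduction

In a Laplacian Gaussian graphical model the data have covariance $L^\dagger$, where $L$ is the Laplacian of an unknown weighted graph. Most likelihood methods for this model search over Laplacians of connected graphs [2], [3], [7]. Tugnait [1] proposed to search instead over all positive definite matrices with non-positive off-diagonal entries, and to read the weights from those entries. This relaxation needs no knowledge of the connected components. In the experiments of [1] it outperforms Laplacian-constrained methods, even on data generated from singular Laplacians. The theory in [1], however, assumes a full-rank precision matrix.

The singular case is not a limit of the full-rank one. Data with covariance $L^\dagger$ sum to zero on each component. They therefore have *infinite* precision in the directions where $L$ has *zero* precision, and their law lies outside the fitted family. It is natural to ask why the relaxation works on such data, and when it fails.

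### A. Contributions

Let the graph have $p$ nodes and $k$ components.

1. An exact identity shows that the relaxation costs one unit of loss per component. For bounded degrees and weights bounded below, only $O(k)$ edges are misidentified in the limit, however large $p$ is (Theorem 1).
2. For connected graphs of this kind with algebraic connectivity $\mu\gg p^{-2/3}$, no edge is misidentified (Theorem 2 and Corollary 1). No incoherence condition is needed.
3. Both statements are sharp. There are forests on which $k$ edges are lost for every penalty, and graphs with $\mu\ge cp^{-2/3}$ on which an edge is lost (Theorem 3).

### B. Outline and Notation

Sec. II formulates the problem and reviews related work. Sec. III states the results, and Sec. IV gives examples, including a closed form for trees. The theorems are proved in the three appendices.

We write $e_i$ for coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\bar y$ for the average of the entries of $y$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|y\|_B^2=y^\top By$. Also $|y|$ is the entrywise absolute value, and $a_+=\max(a,0)$.

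## II. Problem Formulation and Related Work

### A. Graphical Models and Graph Laplacians

Let $W$ be the weight matrix of an undirected graph without isolated nodes. Put $d_i=\sum_jW_{ij}$, $D=\mathrm{diag}(d_i)$, $L=D-W$ and $\Sigma=L^\dagger$. Let $P=L\Sigma$ be the projector onto the range of $L$. For a connected graph, $\mu$ denotes the smallest nonzero eigenvalue of $L$. We observe $n\ge2$ independent samples $x(r)\sim\mathcal N(0,\Sigma)$ and set $S=n^{-1}\sum_rx(r)x(r)^\top$.

Statements about edge recovery use the following assumption.

- **(A1)** Every edge has weight at least $1$, and $d_i\le d$ for all $i$.

### B. Rank-Deficient Precision Matrix Under Total Positivity

Let $\mathcal M_p$ be the set of positive definite matrices with non-positive off-diagonal entries. For a symmetric matrix $\Lambda=(\lambda_{ij})$ with non-negative entries and zero diagonal, consider
$$\min_{\Omega\in\mathcal M_p}\ \mathrm{tr}(\Omega S)-\ln\det\Omega+\sum_{i\ne j}\lambda_{ij}|\Omega_{ij}|.\tag{1}$$
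We call the minimizer a *TP estimate of level $\gamma$* if all $\lambda_{ij}\le\gamma$. The matrix $\Lambda$ may depend on the data. The definition covers the constrained lasso of [1] and each of its adaptive iterates, for which $\lambda_{ij}=\lambda/(|\Omega^{\rm old}_{ij}|+\epsilon)\le\lambda/\epsilon$. It also covers every stationary point of the log-sum objective of [1].

The *population fit* $\Omega^*$ is the minimizer for $S=\Sigma$ and $\Lambda=0$.

A unique minimizer exists when all variances are positive and no correlation equals $+1$ [4, Theorem 1]. This holds for $\Sigma$, whose null vectors are constant on components, and almost surely for $S$.

Throughout, $G=\Omega^{-1}$, $\Delta=\Omega-L$ and $T=S-\Lambda$. The minimizer is characterized by the KKT conditions
$$G_{ii}=T_{ii},\qquad G_{ij}\ge T_{ij},\qquad G_{ij}=T_{ij}\ \text{ whenever }\ \Omega_{ij}<0.\tag{2}$$
If $T_{ij}\le0$ for all $i,j$ in different components, then (2) shows that the problem splits over the components. In particular, this happens for $\Omega^*$.

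### C. Related Work and Comparisons

The closest work is that of Slawski and Hein [4, Sec. 2.3]. They define the population fit under misspecification and compute it for block, autoregressive and star examples, all nonsingular. Soloff, Guntuboyina and Jordan [5] show that the unpenalized estimate approaches this fit in symmetrized Stein loss, but do not bound the distance from the fit to the truth. We bound that distance for singular Laplacians.

The error bounds for penalized estimates in [1] and [6] require a full-rank truth with bounded spectrum, and a sample size exceeding the number of edges. The theory of Laplacian-constrained estimates in [3] and [7] concerns correctly specified models on connected graphs. The classical entrywise analysis of the graphical lasso assumes incoherence [9]. Ill-conditioned attractive models can be learned by greedy regression [10], which is a different estimator. To our knowledge, no guarantee was previously available for (1) when $\Sigma=L^\dagger$.

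We borrow several tools. The sampling part of Theorem 1 adapts the basic inequality of [5] and [7], together with the factor-width decomposition of [12]. The treatment of trees uses the path-product argument of [8]. Lemma 3 adapts an argument of [11].

## III. Theoretical Analysis

Define the loss
$$\mathcal D=\mathcal D(\Omega)=\|\Sigma^{1/2}\Delta G^{1/2}\|_F^2=\mathrm{tr}(\Omega\Sigma)+\mathrm{tr}(LG)-2(p-k).\tag{3}$$
This is a version of the symmetrized Stein loss for a singular truth. Let $\rho(B)$ be the matrix with zero diagonal and off-diagonal entries $-B_{ij}/\sqrt{B_{ii}B_{jj}}$, the partial correlations of $B$.

Fix $\tau>2$, put $\delta=9\sqrt{\tau\ln p/n}$, and assume $\delta\le1/2$ in the finite-sample upper bounds. Let $\sigma^2=\max_i\Sigma_{ii}$.

***Theorem 1 (Total error):*** For every weighted graph without isolated nodes, the following hold.

(a) With $G^*=(\Omega^*)^{-1}$,
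$$\mathcal D(\Omega^*)+\sum_{i\ne j}W_{ij}\,(G^*-\Sigma)_{ij}=k.\tag{4}$$
Hence $\mathcal D(\Omega^*)\le k$, with equality if no true edge is missing from $\Omega^*$. The off-diagonal parts of $\Omega^*$ and $L$ are never equal.

(b) $\|\rho(\Omega^*)-\rho(L)\|_F^2\le600k$.

(c) With probability at least $1-p^{2-\tau}$, every TP estimate of level $\gamma$ satisfies
$$\|\rho(\Omega)-\rho(L)\|_F^2\le400\,(2k+3\delta p+\gamma\,\mathrm{tr}L).\qquad\bullet$$

*Remark 1:* Under (A1), true edges have partial correlation at least $1/d$. Thresholding $\rho(\Omega^*)$ at $1/(2d)$ therefore misclassifies at most $1200d^2k$ pairs. For fixed $d$, part (c) gives an $F_1$ score tending to one whenever $\ln p/n$, $\gamma$ and $k/p$ tend to zero. This needs no spectral assumption, so it applies to the chain and the two-component model simulated in [1].

Theorem 1 allows the bias to concentrate on a few edges. The next result says when it cannot.

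***Theorem 2 (Entrywise error):*** Let the graph be connected and satisfy (A1). Let $\Omega$ solve (1), where $T_{ij}\le\Sigma_{ij}$ for $i\ne j$ and $\max_{i,j}|T_{ij}-\Sigma_{ij}|\le\eta$. Put
$$\xi=\frac1p+\eta,\qquad \beta=\|\Sigma\|_F\sqrt{\frac{\xi}{p}}+\frac{\xi^{3/4}+\xi\ln p}{\mu}.$$
There are constants $c_d,C_d>0$, depending only on $d$, such that $\beta\le c_d$ implies
$$\max_a\|(\Omega-L)e_a\|^2\le C_d\,\beta<1/4 .$$
The pairs with $-\Omega_{ij}>1/2$ are then exactly the true edges. $\bullet$

***Corollary 1 (Exact recovery):*** There are constants $t_d,c_d',C_d'>0$ with the following property. Let the graph be connected and satisfy (A1), and suppose $t:=p^{2/3}\mu\ge t_d$.

(a) We have $\max_a\|(\Omega^*-L)e_a\|^2\le C_d'\,t^{-3/4}$, and thresholding $\Omega^*$ at $1/2$ recovers the graph.

(b) With probability at least $1-p^{2-\tau}$, thresholding at $1/2$ recovers the graph from every TP estimate whose penalties satisfy
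$$\delta\sigma^2\le\lambda_{ij}\le c_d'\min\{\mu^{3/2},\ \mu/\ln p\},\qquad i\ne j.\qquad\bullet$$

*Remark 2:* Lemma 3 below gives $\sigma^2\le8\mu^{-1/2}$. The range in (b) is therefore nonempty once $n\ge C\tau\mu^{-4}\ln^3p$, with $C$ depending on $d$.

The adaptive iterates of [1] are covered by induction. Start from the lasso with penalty $\delta\sigma^2$ and take $\lambda=(2d+\epsilon)\delta\sigma^2$. By Theorem 2 each iterate has entries of size at most $2d$, so the next penalties lie in $[\delta\sigma^2,\lambda/\epsilon]$. The constant $C$ then also depends on $\epsilon$.

For a disconnected graph, penalties of at least $\delta\sigma^2$ split the problem with the same probability. Theorem 2 then applies to each component.

***Theorem 3 (Sharpness):***

(a) For every $k$ there are unweighted forests with maximum degree $4$ and $k$ arbitrarily large components such that $\Omega^*$ misses $k$ true edges. For every $n\ge2$, each of these edges has probability greater than $1/2$ of being absent from all TP estimates, whatever their penalties.

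(b) There are constants $d,c>0$ and arbitrarily large connected graphs satisfying (A1), with $\mu\ge cp^{-2/3}$, such that $\Omega^*$ misses a true edge. $\bullet$

*Remark 3:* For a suitable fixed $d$, exact recovery in the limit thus holds for all graphs with $\mu\ge t_dp^{-2/3}$ and fails for some graphs with $\mu\ge cp^{-2/3}$. The threshold is a worst-case one, and particular graphs far below it are still recovered. We do not claim that the rate $t^{-3/4}$ or the sample size in Remark 2 is optimal.

## IV. Examples

### A. Trees

Let $e=\{i,j\}$ be an edge of a tree, with a fraction $\varphi_e$ of the nodes on the side of $i$. For another edge $f$, let $n_f$ count the nodes that $f$ separates from $e$. Put $v_e=\sum_{f\ne e}(n_f/p)^2/W_f$.

***Proposition 1:*** On a tree with $p\ge3$, $\Omega^*$ has no false edges, and
$$-\Omega^*_{ij}=\big(W_e-\varphi_e(1-\varphi_e)/v_e\big)_+ .\qquad\bullet$$

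*Proof.* The increments of $x$ along the edges are independent, with variances $1/W_f$. Expanding $x$ in them gives
$$x_i=y+(1-\varphi_e)(x_i-x_j),\qquad x_j=y-\varphi_e(x_i-x_j),\tag{5}$$
where $y$ has variance $v_e$ and is independent of $x_i-x_j$. So $\Sigma_{ij}=v_e-\varphi_e(1-\varphi_e)/W_e$ and $\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2=v_e/W_e$.

Now let $b$ be an interior node of the path from $a$ to $c$, and put $u=x-x_b\mathbf 1$. All covariances of $u$ are non-negative, $u_a$ and $u_c$ are independent, and $x=u-\bar u\mathbf 1$. Hence
$$\Sigma_{ac}-\Sigma_{ab}=-\mathrm{Cov}(\bar u,u_c)\le0,\qquad \mathrm{Cov}(x_a,x_c\mid x_b)=\mathrm{Cov}(u_a,u_c\mid\bar u)\le0.$$
By symmetry $\Sigma_{ac}\le\Sigma_{bc}$ as well. The correlations therefore satisfy $r_{ac}\le(r_{ab})_+(r_{bc})_+$. By induction, $r_{ac}$ is at most the product of the $(r_f)_+$ along the path.

The Markov model on the tree with variances $\Sigma_{ii}$ and edge correlations $(r_f)_+$ thus satisfies (2). Its edge weights are $(\Sigma_{ij})_+/(\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2)$, which is the stated formula. $\blacksquare$

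For a chain satisfying (A1), $v_e$ is at least of order $p/d$. Every weight is then underestimated, by $O(d/p)$.

### B. Expanders and Lattices

For bounded-degree expanders, Remark 2 gives exact recovery from $O(\ln^3p)$ samples. Corollary 1 also covers cubic grids of dimension at least four.

A three-dimensional grid of side $M$ lies at the threshold. There $\|\Sigma\|_F\asymp M^2$, so Theorem 2 applies directly to $\Omega^*$, with $\beta=O(M^{-1/4})$.

On a vertex-transitive graph, such as a torus of any dimension, all rows of $\Omega^*-L$ have the same norm. Lemma 2 below then bounds each squared row norm by $1440d^2/p$.

## V. Conclusions

On singular Laplacian data, the total-positivity relaxation is always biased. The total bias is bounded by a constant per connected component, which explains the empirical success reported in [1]. Whether that bias can change the recovered graph is governed, in the worst case over bounded-degree graphs, by the threshold $\mu\asymp p^{-2/3}$. The optimal sample size above this threshold remains open.

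## Appendix A: Proof of Theorem 1

For $\Omega\in\mathcal M_p$, the inverse $G$ is entrywise non-negative. The sign pattern of $\Omega$ also gives
$$\big\||y|\big\|_\Omega\le\|y\|_\Omega,\qquad \|y\|_\Omega^2\le\sum_i\Omega_{ii}y_i^2\ \ (y\ge0),\qquad \Omega\preceq2\,\mathrm{diag}(\Omega).$$
These three inequalities hold for $L$ too.

***Lemma 1:*** With probability at least $1-p^{2-\tau}$, we have $\max_{i,j}|S_{ij}-\Sigma_{ij}|\le\delta\sigma^2$, and $|\mathrm{tr}\,B(S-\Sigma)|\le\delta\,\mathrm{tr}\,B\Sigma$ for $B=L$ and for all $B\in\mathcal M_p$. $\bullet$

*Proof.* The singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ [13, Theorem II.13]. Apply this to each whitened pair of coordinates, with $r\le2$ and $s=\sqrt{2\tau\ln p}$. A union bound gives
$$|u^\top(S-\Sigma)u|\le\delta\,u^\top\Sigma u$$
for all $u$ with at most two nonzero entries. Polarization gives the entrywise bound.

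It remains to write $B$ as a sum of matrices $uu^\top$ with such $u$. This is clear for $L$. For $B\in\mathcal M_p$, put $h=B^{-1}\mathbf 1>0$ and $u_{ij}=\sqrt{h_j/h_i}\,e_i-\sqrt{h_i/h_j}\,e_j$. Then $B=\sum_{i<j}|B_{ij}|u_{ij}u_{ij}^\top+\mathrm{diag}(1/h_i)$. $\blacksquare$

For a component $V$, let $\Sigma_V$ be its block of $\Sigma$ padded with zeros, and put $\mathcal D_V=\|\Sigma_V^{1/2}\Delta G^{1/2}\|_F^2$. Then $\sum_V\mathcal D_V=\mathcal D$.

***Lemma 2:*** Every $\Omega\in\mathcal M_p$ satisfies the following.

(i) If $y\ne0$ is supported on $V$ and sums to zero, then $\|y\|_\Omega^2/\|y\|_L^2$ and its reciprocal are at most $2+\mathcal D_V$. Also $\Omega_{ii}\le4(2+\mathcal D_V)d_i$ for $i\in V$.

(ii) $\sum_{i,j}\Delta_{ij}^2/(d_i\Omega_{jj})\le40(\mathcal D+2k)$.

(iii) $\|\rho(\Omega)-\rho(L)\|_F^2\le200(\mathcal D+2k)$. $\bullet$

*Proof.* (i) We have $y^\top\Delta y=(L^{1/2}y)^\top(\Sigma_V^{1/2}\Delta G^{1/2})(\Omega^{1/2}y)$. So $r=\|y\|_\Omega/\|y\|_L$ satisfies $(r-1/r)^2\le\mathcal D_V$, which proves the first claim. For the second, take $y=e_i-(\mathbf 1_V-e_i)/(|V|-1)$. Then $\|y\|_\Omega^2\ge\Omega_{ii}$ and $\|y\|_L^2\le4d_i$.

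(ii) Put $H_V=\sum_{i\in V}1/d_i$ and $u=|V|D^{-1}\mathbf 1_V/H_V$. Then $u\ge0$, the vector $\mathbf 1_V-u$ sums to zero, and $\|u\|_D^2=|V|^2/H_V$. By (i),
$$\|\mathbf 1_V\|_\Omega\le\|\mathbf 1_V-u\|_\Omega+\|u\|_\Omega\le3\sqrt{2+\mathcal D_V}\,\|u\|_D .$$
Since $(I-P)\Delta=(I-P)\Omega$, it follows that
$$\|D^{-1/2}(I-P)\Delta G^{1/2}\|_F^2=\sum_V\frac{H_V}{|V|^2}\|\mathbf 1_V\|_\Omega^2\le9(2k+\mathcal D).$$
From $P=L^{1/2}\Sigma^{1/2}$ and $L\preceq2D$ we get $\|D^{-1/2}P\Delta G^{1/2}\|_F^2\le2\mathcal D$. Hence $\|D^{-1/2}\Delta G^{1/2}\|_F^2\le20(\mathcal D+2k)$. Now use $G\succeq\frac12\mathrm{diag}(\Omega)^{-1}$.

(iii) Write $\hat\rho=\rho(\Omega)$, $\rho=\rho(L)$, $s_i=\sqrt{\Omega_{ii}/d_i}$ and $X_{ij}=\Delta_{ij}/\sqrt{d_i\Omega_{jj}}$. Then $X_{ii}=s_i-1/s_i$, and for $i\ne j$,
$$\hat\rho_{ij}-\rho_{ij}=-X_{ij}+(1-s_i)\hat\rho_{ij}+(1/s_j-1)\rho_{ij}.$$
Both $|1-s_i|$ and $|1/s_i-1|$ are at most $|X_{ii}|$. Testing $I-\hat\rho\succeq0$ on the vector $e_i+\hat\rho e_i$ shows that $\sum_j\hat\rho_{ij}^2\le1$, and the same holds for $\rho$. Thus $\|\hat\rho-\rho\|_F$ is at most the norm of the off-diagonal part of $X$ plus twice the norm of its diagonal. This is at most $\sqrt5\|X\|_F$, and (ii) applies. $\blacksquare$

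*Proof of Theorem 1.* Expanding the trace and using (3) gives
$$\mathcal D=k+\mathrm{tr}\,\Delta(\Sigma-G).\tag{6}$$
For $\Omega^*$, the conditions (2) give $\mathrm{tr}\,\Omega^*(\Sigma-G^*)=0$, and $G^*-\Sigma$ is non-negative with zero diagonal. This proves (4). Part (b) follows from Lemma 2(iii).

Suppose that $\Omega^*=L+\mathrm{diag}(w)$. Since the problem splits, we may assume that the graph is connected. By (2),
$$1=(\Omega^*\Sigma)_{ii}=1-1/p+w_i\Sigma_{ii},$$
so every $w_i$ is positive. Then $\mathrm{tr}(LG^*)<p-1$. But $G^*=\Sigma$ on the diagonal and on all true edges, so $\mathrm{tr}(LG^*)=p-1$. This contradiction completes (a).

For (c), the conditions (2) give $\mathrm{tr}\,\Omega(S-G)\le0$ and $-\mathrm{tr}\,L(S-G)\le\gamma\,\mathrm{tr}L$. On the event of Lemma 1, using $\mathrm{tr}\,\Omega\Sigma\le\mathcal D+2p$, identity (6) yields
$$\mathcal D\le k+\delta(\mathcal D+3p)+\gamma\,\mathrm{tr}L .$$
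So $\mathcal D\le2k+6\delta p+2\gamma\,\mathrm{tr}L$, and Lemma 2(iii) finishes the proof. $\blacksquare$

## Appendix B: Proofs of Theorem 2 and Corollary 1

***Lemma 3:*** For a connected graph satisfying (A1),
$$\frac1{4d}\le\Sigma_{aa}\le8\mu^{-1/2},\qquad\|\Sigma\|_F^2\le6p\mu^{-3/2},\qquad\Sigma_{ij}\ge-\frac{1+\ln p}{p\mu}.\qquad\bullet$$

*Proof.* Cauchy–Schwarz gives $(1-1/p)^2=(L\Sigma)_{aa}^2\le d_a\Sigma_{aa}$, which is the first bound.

Let $f$ be the projection of $e_a$ onto the eigenspaces with eigenvalues in $(0,s]$. Put $\nu(s)=f_a=\|f\|^2$, and suppose $\nu=\nu(s)>0$. As $f$ sums to zero, some path from $a$ has $f>\nu/2$ on its first $j$ nodes and $f\le\nu/2$ on the next. Then
$$j\nu^2/4\le\|f\|^2=\nu,\qquad \nu^2/(4j)\le\|f\|_L^2\le s\nu .$$
Multiplying gives $\nu(s)\le4\sqrt s$. The two upper bounds follow from $\Sigma_{aa}=\int_\mu^\infty\nu(s)s^{-2}ds$ and $(\Sigma^2)_{aa}=\int_\mu^\infty2\nu(s)s^{-3}ds$.

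Finally, $\Sigma_{ij}=\int_0^\infty[(e^{-sL})_{ij}-1/p]\,ds$. The integrand is at least $-1/p$, and also at least $-e^{-\mu s}$. Split the integral at $s=\ln p/\mu$. $\blacksquare$

*Proof of Theorem 2.* Here $C$ depends only on $d$. Put
$$\theta=\max\{1,\ \max_i\Omega_{ii}/d\},\qquad m=\mathbf 1^\top\Omega\mathbf 1,\qquad\psi=\Sigma\Omega\mathbf 1 .$$
Since $\mu\le2d$, we have $\xi\le C\beta$.

*Step 1: a pointwise inequality.* Attach to each node the error vector $z_i=\Omega^{1/2}\Sigma e_i-G^{1/2}e_i$. These vectors have Gram matrix $Q=\Sigma\Omega\Sigma+G-2\Sigma$. Put
$$q_i=\|z_i\|^2,\qquad E_i=\sum_jW_{ij}\|z_i-z_j\|^2 .$$
Expanding the squares gives the discrete Bochner identity $(Lq)_i+E_i=2(LQ)_{ii}$.

Since $LQ=P\Omega\Sigma+LG-2P$, we have $\mathrm{tr}\,LQ=\mathcal D$ and
$$(LQ)_{ii}=(\Omega\Sigma)_{ii}-\psi_i/p+(LG)_{ii}-2+2/p .$$
By (2) and the hypotheses on $T$,
$$(\Omega\Sigma)_{ii}=1+\sum_j\Omega_{ij}(\Sigma-T)_{ij}\le1+\eta\,\Omega_{ii},\qquad (LG)_{ii}\le(LT)_{ii}\le1-\frac1p+2\eta d .$$
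Therefore
$$(Lq)_i+E_i\le C\theta\xi-2\psi_i/p .\tag{7}$$
Summing over $i$ and using $\mathbf 1^\top\psi=0$ gives $\mathcal D\le C\theta\xi p$.

*Step 2: localization.* Fix a node $a$ and let
$$\chi=\Sigma e_a+\frac{1+\ln p}{p\mu}\mathbf 1 .$$
By Lemma 3, $\chi\ge0$. Also $\chi_a\ge\Sigma_{aa}$ and $\chi^\top Lq=q_a-\bar q$. Multiply (7) by $\chi_i$, sum over $i$, and discard non-negative terms on the left. This gives
$$\Sigma_{aa}E_a\le\bar q+C\theta\xi\frac{\ln p}{\mu}+\frac2p|(\Sigma\psi)_a| .\tag{8}$$

*Step 3: the term $\bar q$.* Let $\phi_r$ be orthonormal eigenvectors of $L$ with nonzero eigenvalues $\mu_r$, and put $g_r=\mu_r\phi_r^\top G\phi_r$. Cauchy–Schwarz gives $\phi_r^\top\Omega\phi_r/\mu_r\ge1/g_r$. So (3) yields
$$\mathcal D\ge\sum_r\frac{(1-g_r)^2}{g_r}\ge\sum_r(1-g_r)_+^2 .$$
Hence $\mathrm{tr}(\Sigma-PGP)=\sum_r(1-g_r)/\mu_r\le\|\Sigma\|_F\sqrt{\mathcal D}$. Because $\mathrm{tr}\,G\le\mathrm{tr}\,\Sigma+p\eta$,
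$$\frac{\mathbf 1^\top Q\mathbf 1}{p}=\frac{\mathbf 1^\top G\mathbf 1}{p}=\mathrm{tr}\,G-\mathrm{tr}\,PGP\le p\eta+\|\Sigma\|_F\sqrt{\mathcal D}.$$
Also $\mathrm{tr}\,PQP\le\mathrm{tr}(LQ)/\mu=\mathcal D/\mu$. Adding these two bounds gives $\bar q=\mathrm{tr}\,Q/p\le C\theta\beta$.

*Step 4: the term $\Sigma\psi$.* Off the diagonal and the true edges, the entries of $\Delta$ are non-positive. Each node has at most $d$ neighbors. By Lemma 2(ii),
$$m=\mathbf 1^\top\Delta\mathbf 1\le\sqrt{p(d+1)}\,\|\Delta\|_F\le C\sqrt{p\theta(\mathcal D+2)}\le C\theta p\sqrt\xi .$$
Since $\Omega\mathbf 1=\Delta\mathbf 1$, we can write $\Sigma\psi=\Sigma^{3/2}(\Sigma^{1/2}\Delta G^{1/2})\Omega^{1/2}\mathbf 1$. Thus
$$|(\Sigma\psi)_a|\le\mu^{-1}\sqrt{\Sigma_{aa}\,\mathcal D\,m}\le C\theta p\sqrt{\Sigma_{aa}}\;\xi^{3/4}/\mu .$$
Insert these bounds in (8) and use $\Sigma_{aa}\ge1/(4d)$. We obtain $E_a\le C\theta\beta$.

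*Step 5: rows of $\Delta$.* Direct computation gives
$$\sum_jW_{aj}(z_a-z_j)=G^{1/2}\Delta e_a-\Omega^{1/2}\mathbf 1/p .$$
The left side has squared norm at most $dE_a$. Also $m/p^2\le\mathrm{tr}\,\Omega/p^2\le\theta d/p$. With $G\succeq\frac12\mathrm{diag}(\Omega)^{-1}$, this yields
$$\sum_j\Delta_{aj}^2/\Omega_{jj}\le C\theta\beta\qquad\text{for every }a.\tag{9}$$
If $\theta\ge2$, choose $a$ with $\Omega_{aa}=\theta d$. The term $j=a$ in (9) is then at least $\theta d/4$, which is impossible when $\beta\le c_d$ and $c_d$ is small. So $\theta<2$, and (9) proves the theorem after decreasing $c_d$ if necessary. $\blacksquare$

*Proof of Corollary 1.* Put $s=\xi\mu^{-3/2}=t^{-3/2}+\eta\mu^{-3/2}$. Lemma 3 and the bound $\ln p\le2p^{1/3}$ give
$$\beta\le\sqrt{6s}+(2d)^{1/8}s^{3/4}+\frac2t+\frac{\eta\ln p}{\mu}.$$
For (a), take $\eta=0$. For (b), on the event of Lemma 1 the hypotheses of Theorem 2 hold with $\eta=2\max_{i,j}\lambda_{ij}$. $\blacksquare$

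## Appendix C: Proof of Theorem 3

### Part (a)

Join the roots $i,j$ of two complete ternary trees of equal depth by an edge $e$. At depth $l\ge1$ there are $2\cdot3^l$ edges $f$, each with $n_f<p/(2\cdot3^l)$. Hence $v_e<\frac12\sum_{l\ge1}3^{-l}=\frac14$, and $\Sigma_{ij}=v_e-\frac14<0$.

By (5), $x_i+x_j$ and $x_i-x_j$ are independent, with variances $4v_e<1$ and $1$. Now $4S_{ij}$ is the difference of their sample second moments. So $S_{ij}<0$ with probability greater than $1/2$.

Since $G_{ij}\ge0$, the conditions (2) force $\Omega_{ij}=0$ whenever $T_{ij}<0$. Take $k$ disjoint copies of this tree.

### Part (b)

*Construction.* There are 3-regular graphs $H$ of every large even order $N$ whose algebraic connectivity is at least an absolute constant, by [14] and Cheeger's inequality. Fix a large integer $A$, and then a small $\vartheta>0$ depending on $A$. Let $\ell\to\infty$ through powers of two, and let $N$ be an even integer nearest to $\vartheta\ell^2$.

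- Form $F$ from $H$ by replacing each edge with a path of $\ell$ edges.
- Take two complete binary trees, with roots $a,a'$ and $\ell$ leaves each.
- Choose $\ell$ nodes of $H$. Join the $r$th of them to the $r$th leaf of each tree by a path of $A\ell$ edges, which we call a *cable*.
- Give all these edges weight $1$, and add the edge $\{a,a'\}$ with weight $A^{-2}$.

Multiplying all weights by $A^2$ gives (A1) with $d=5A^2$ and only rescales $\Omega^*$. We therefore work with the weights above. For large $\ell$ we have $N\ell\le p\le2N\ell$. Exchanging the two trees and their cables is an automorphism that fixes $F$ pointwise.

Below, $C$ denotes absolute constants, $C_A$ denotes constants depending only on $A$, and $o(1)$ refers to $\ell\to\infty$. Write $\Omega=\Omega^*$ and $m=\mathbf 1^\top\Omega\mathbf 1$. By Theorem 1, $\mathcal D\le1$. Lemma 2(i) then gives
$$\|y\|_\Omega\le\sqrt3\,\|y\|_L+\sqrt m\,|\bar y|\quad\text{for all }y.\tag{10}$$

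The idea is that in the true model $F$ acts as a ground. In the fitted model it conducts between the two roots, and this makes the edge $\{a,a'\}$ redundant.

*Step 1: the spectral gap.* For a vector $f$, let $f_H$ be its average over the nodes of $H$. Let $\mathcal E_F$ be the part of $\|f\|_L^2$ carried by the edges of $F$. Expansion of $H$ and Cauchy–Schwarz along the subdivided edges give
$$\sum_{\alpha\in H}(f(\alpha)-f_H)^2\le C\ell\,\mathcal E_F .\tag{11}$$
Every other node can be joined to $H$ by a path of at most $(A+1)\ell$ unit-weight edges. The paths can be chosen so that each edge and each node of $H$ is used at most $C_A\ell$ times. Hence
$$\|f-f_H\mathbf 1\|^2\le C_A\ell^2\|f\|_L^2 .$$
So $\mu\ge1/(C_A\ell^2)\ge cp^{-2/3}$, with $c$ depending on $A$ and $\vartheta$. Also $|\bar f-f_H|=o(1)\|f\|_L$.

*Step 2: two true variances.* Put $b=e_a-e_{a'}$, $s=e_a+e_{a'}$, $R=b^\top\Sigma b$ and $Y=s^\top\Sigma s$. Consider the symmetric unit flow from a root through its tree and the first $j\ell$ edges of its cables. Its energy is $j+1-1/\ell$.

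The potential $\Sigma b$ is antisymmetric, so it vanishes on $F$. The series and parallel laws give
$$\frac1R=\frac1{A^2}+\frac1{2(A+1-1/\ell)}\le\frac1{A^2}+\frac1{2A}.$$

Next, $Y=\max_f(f(a)+f(a')-2\bar f)^2/\|f\|_L^2$. Let $f_0$ be the average of $f$ over the $\ell$ chosen nodes of $H$. The flows from the two roots give
$$|f(a)+f(a')-2f_0|^2\le2(A+1)\big(\|f\|_L^2-\mathcal E_F\big).$$
By (11), $|f_0-f_H|^2\le C\mathcal E_F$. Together with Step 1 and Cauchy–Schwarz, this gives $Y\le2A+C$ for large $\ell$. Therefore
$$4/R\le C/A,\qquad 4/R-4/Y\le C/A^2 .\tag{12}$$

*Step 3: a one-sided bound on $\Delta$.* On each cable, *mark* the node that lies $\ell$ steps from the leaf. Let $g$ equal $1$ on $F$, decrease linearly along each cable to $0$ at the marked node, and vanish elsewhere. Then $\|g\|_L^2=2/(A-1)$. We claim that for every $u\ge0$,
$$g^\top\Delta u\le C_A\sqrt\kappa\,\Big(\|u\|_L^2+\frac\kappa\ell\|u\|^2\Big)^{1/2},\qquad\kappa:=\frac1\ell+\frac mN .\tag{13}$$

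Write $g=\sum_{\alpha\in H}g_\alpha$. Here $g_\alpha$ equals $1$ at $\alpha$, decreases linearly to $0$ along the three subdivided edges at $\alpha$, agrees with $g$ on any cables at $\alpha$, and vanishes elsewhere. Each $g_\alpha$ has $\|g_\alpha\|_L^2\le5/\ell$, and at most two of them vary along any edge. So for all coefficients $c_\alpha$,
$$\Big\|\sum_\alpha c_\alpha g_\alpha\Big\|_L^2\le\frac{10}\ell\sum_\alpha c_\alpha^2,\qquad\text{and also}\qquad\sum_\alpha\bar g_\alpha^2\le\frac{C_A}N .\tag{14}$$

Let $B_\alpha$ consist of the support of $g_\alpha$ and all its neighbors. Put $\zeta_\alpha=(1-\mathrm{dist}(\cdot,B_\alpha)/\ell)_+$, where dist counts edges, and let $u_\alpha=\zeta_\alpha u$ entrywise. The $\zeta_\alpha$ vanish on the trees, are $1/\ell$-Lipschitz, and have supports of size at most $C_A\ell$. Each node lies in at most $C$ of these supports. By (10),
$$\sum_\alpha\|u_\alpha\|_\Omega^2\le C_A\Big(\|u\|_L^2+\frac{\|u\|^2}{\ell^2}+\frac{m\ell}{p^2}\|u\|^2\Big)\le C_A\Big(\|u\|_L^2+\frac\kappa\ell\|u\|^2\Big).\tag{15}$$

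The vector $u-u_\alpha$ is non-negative and vanishes on $B_\alpha$. Between the support of $g_\alpha$ and the complement of $B_\alpha$, the entries of $\Delta$ equal those of $\Omega$ and are non-positive. Hence $g_\alpha^\top\Delta u\le g_\alpha^\top\Delta u_\alpha$. With $Z=\Sigma^{1/2}\Delta G^{1/2}$,
$$g_\alpha^\top\Delta u_\alpha=(Z^\top L^{1/2}g_\alpha)^\top\Omega^{1/2}u_\alpha+\bar g_\alpha\mathbf 1^\top\Omega u_\alpha .$$
Since $\|Z\|_F\le1$, (14) gives $\sum_\alpha\|Z^\top L^{1/2}g_\alpha\|^2\le10/\ell$. Also $\mathbf 1^\top\Omega u_\alpha\le\sqrt m\,\|u_\alpha\|_\Omega$. Summing over $\alpha$ and applying Cauchy–Schwarz with (14) and (15) proves (13).

*Step 4: $m$ is small.* Taking $u=\mathbf 1$ in (13) gives
$$g^\top\Omega\mathbf 1\le C_A\kappa\sqrt N\le C_A\sqrt\vartheta+o(1)\,m .$$
Choose $\vartheta$ so that the first term on the right is at most $1/A$. The average of $\mathbf 1-g$ is $o(1)$, so (10) gives
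$$(\mathbf 1-g)^\top\Omega\mathbf 1\le\sqrt m\,\|\mathbf 1-g\|_\Omega\le C\sqrt{m/A}+o(1)\,m .$$
Adding the two inequalities yields $m\le C/A$ for large $\ell$. By (10) again,
$$\|g\|_\Omega^2\le C/A,\qquad\kappa\le2/\ell .\tag{16}$$

*Step 5: the edge is lost.* Suppose that $G_{aa'}=\Sigma_{aa'}$. Then $b^\top Gb=R$ and $s^\top Gs=Y$. Put $f=2Gb/R$.

By uniqueness, $\Omega$ is invariant under the exchange of the trees, so $f$ is antisymmetric. Thus $f(a)=1$, $f(a')=-1$, $\bar f=0$, and $f$ vanishes on $F$. Also $\|f\|_\Omega^2=4/R$.

Let $u=|f|$. Lemma 2(i), (12) and Step 1 give
$$\|u\|_\Omega^2\le4/R,\qquad\|u\|_L^2\le\|f\|_L^2\le C/A,\qquad\|u\|^2=\|f\|^2\le C_A\ell^2 .$$
By (13) and (16), $g^\top\Delta u\le o(1)$.

Let $u_0$ be the average of $u$ over the $2\ell$ marked nodes. The flows of Step 2 with $j=1$ show that $u_0\ge1-\sqrt2\,\|u\|_L$, which is at least $1/2$ for large $A$. Because $u$ vanishes on $F$, telescoping along the cables gives
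$$g^\top Lu=-\frac{2u_0}{A-1}\le-\frac1A .$$
So $g^\top\Omega u\le-1/(2A)$ for large $\ell$.

For every real $r$, the vector $y=u+rg$ has $s^\top y=2$. Hence $4\le(s^\top Gs)\|y\|_\Omega^2=Y\|y\|_\Omega^2$. Minimizing over $r$ and using (16),
$$\frac4Y\le\|u\|_\Omega^2-\frac{(g^\top\Omega u)^2}{\|g\|_\Omega^2}\le\frac4R-\frac1{CA}.$$
For large $A$ this contradicts (12). Therefore $G_{aa'}>\Sigma_{aa'}$, and (2) gives $\Omega^*_{aa'}=0$. $\blacksquare$
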